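# How Many Normalizers Does Cox Regression Need? Sharp Compression Rates via Split Risk Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cox partial likelihood contains one LogSumExp normalizer per failure. Iashchinskaia and Gladin recently showed that grouping neighboring failures into $K$ normalizers perturbs the score by $O(K^{-2})$. We determine the best accuracy attainable by any $K$ normalizers, uniformly over bounded coefficients and independently of the dimension. It has order $K^{-2}$ for deterministic rules that see only the survival outcomes, $K^{-5/2}$ if such rules may randomize, and $K^{-3}$ if they may inspect the covariates. All three rates have matching lower bounds, with no logarithmic gap in $K$. No choice of groups attains the two faster rates. We obtain them by splitting pooled risk sets into oppositely reweighted copies, which cancels the bias of pooling and preserves convexity. As a consequence, slightly more than $N^{1/5}$ normalizers, chosen without reading any covariate, reproduce the $N$-subject Cox estimator to first order. The previous guarantee required more than $N^{1/4}$, and the exponent $1/5$ is optimal in the worst case.

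## 1 Introduction

Our starting point is the cost of fitting the Cox model (Cox, 1972) to a large cohort. Every failure contributes the logarithm of a sum over its risk set. Variational stochastic methods keep an auxiliary scalar for each such normalizer, so the number of normalizers enters both their memory and their convergence bounds.

Iashchinskaia and Gladin (2026) reduce this number to $K$ by pooling the risk sets of consecutive failures. When every risk set contains a fixed fraction of the cohort, the resulting gradient error is $O(K^{-2})$. This exponent determines both their $\widetilde O(T^{-4/5})$ rate after $T$ iterations and their requirement of $K\gg N^{1/4}$ normalizers for statistical efficiency.

Their optimization theory, however, accepts normalizers over arbitrary distributions on the subjects. This raises an approximation question: *how accurately can any $K$ normalizers represent a Cox likelihood?*

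Pooling overestimates the objective by a Jensen gap. Splitting one normalizer into two with the same average creates a gap of the opposite sign. We arrange for the two effects to cancel. Nestedness makes this possible with nonnegative weights: subjects who leave during one group belong to all larger risk sets, where their weights can move in either direction.

The paper makes three contributions.

- We construct compressions with uniform gradient and Hessian error $O(K^{-5/2})$ using only outcomes and random numbers, and $O(K^{-3})$ using the covariates. Both allow ties and small risk sets.
- We prove that these rates, and the known deterministic rate $K^{-2}$, are optimal. For rules that do not read covariates, the lower bounds also hold for the fitted coefficients.
- We derive improved computational and statistical guarantees, summarized below.

| Information used | Optimal gradient error | Sufficient for first-order equivalence | Softplus SGD, squared error |
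|---|---|---|---|
| Outcomes | $K^{-2}$ | $K\gg N^{1/4}$ | $\widetilde O(T^{-4/5})$ |
| Outcomes and randomness | $K^{-5/2}$ | $K\gg N^{1/5}$ | $\widetilde O(T^{-5/6})$ |
| Outcomes and covariates | $K^{-3}$ | $K\gg N^{1/6}$ | $\widetilde O(T^{-6/7})$ |

The upper bounds in the first row are due to Iashchinskaia and Gladin. Section 3 states the compression theorems, and Section 4 gives their consequences. All proofs are in the appendix.

## 2 Related work

**Approximate Cox likelihoods.** The closest result is the compression theorem of Iashchinskaia and Gladin (2026, Theorem 4.1). We know of no earlier uniform rate better than $K^{-2}$ for this problem, and of no earlier lower bound. Piecewise exponential models (Friedman, 1982) also use few nuisance parameters, but obtain them by restricting the baseline hazard. Nested case-control sampling (Goldstein and Langholz, 1992) and optimal subsampling (Zhang et al., 2024) reduce the number of subjects used. Multilevel gradients (Blanchet et al., 2017) avoid auxiliary variables by drawing batches of random size. Our object is a fixed convex surrogate of the realized likelihood, to which the single-sample softplus method of Gladin et al. (2025) applies.

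**Information-based complexity.** A gain of half an order from randomization is classical for linear integration (Bakhvalov, 1959). Kacewicz (2017) studies nonadaptive linear information for a nonlinear problem, the solution of differential equations. Our upper bounds face an additional constraint, since the approximant must be a positive combination of logarithms of positive sums. Our partition is of the type introduced by Birman and Solomyak (1967). The deterministic lower bounds use kernel and cube-section arguments from the theory of widths (Pinkus, 1985).

**Matrix sketching.** The covariate-dependent construction releases a singular direction whenever its singular value crosses a threshold. This rule comes from Ghashami, Phillips and Li (2014, Protocol P2), who build on Liberty (2013). We additionally bound the coefficients of each released direction, which keeps the subject weights nonnegative. Controlling partial sums and then summing by parts is the standard device of sigma-delta quantization (Daubechies and DeVore, 2003).

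## 3 Cox regression with split risk sets

### 3.1 Cox objective and compression rules

**Full objective.** Index $N$ subjects by nonincreasing observed time, and let $\mathcal E$ be the set of $m\ge1$ failures. The risk set of $i\in\mathcal E$ is $\{1,\ldots,n_i\}$, where $n_i\ge i$. Ties follow the Breslow convention. We call $(N,\mathcal E,(n_i))$ the *outcomes*.

The covariates satisfy $x_j\in\mathbb R^d$ and $\|x_j\|\le1$. Coefficients range over $\mathcal B=\{\|\beta\|\le R\}$, with $R\ge1$. Put
$$
F(\beta)=\frac1m\sum_{i\in\mathcal E}\log\Big(\frac1{n_i}\sum_{j\le n_i}e^{\beta^\top x_j}\Big),
\qquad
\mathcal L(\beta)=\frac\lambda2\|\beta\|^2-\beta^\top\bar x_{\mathcal E}+F(\beta),
$$
where $\lambda\ge0$ and $\bar x_{\mathcal E}$ is the mean covariate of the failures.

**Compressed objective.** For $w\in\mathbb R^N$, write $Z_w(\beta)=\sum_jw_je^{\beta^\top x_j}$. A *$K$-compression* is a function
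$$
\widetilde F(\beta)=\sum_{k=1}^Kp_k\log Z_{w_k}(\beta),
\tag{1}
$$
where $p,w_1,\ldots,w_K$ are probability vectors. Rescaling a $w_k$ only adds a constant, so we also use unnormalized nonnegative weights. A *grouping* is the special case in which the failures are partitioned, $p_k$ is the fraction in part $k$, and $w_k$ is the average of the uniform distributions on that part's risk sets.

Let $\widetilde{\mathcal L}$ be $\mathcal L$ with $\widetilde F$ in place of $F$. Let $\beta^\star$ and $\widetilde\beta$ minimize $\mathcal L$ and $\widetilde{\mathcal L}$ on $\mathcal B$. Define
$$
\varepsilon_1(\beta)=\|\nabla\widetilde F(\beta)-\nabla F(\beta)\|,
\qquad
\varepsilon(\beta)=\varepsilon_1(\beta)+\|\nabla^2\widetilde F(\beta)-\nabla^2F(\beta)\|_{\rm op}.
$$
The gradient and Hessian of a normalizer are a mean and a covariance of covariates, so $\varepsilon\le3$ always.

**Compression rules.** We distinguish three ways of choosing (1), and attach an exponent $\alpha$ to each.

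- A *deterministic blind* rule uses only the outcomes: $\alpha=2$.
- A *randomized blind* rule also uses an independent random seed: $\alpha=5/2$.
- An *adapted* rule uses the outcomes and the covariates: $\alpha=3$.

Rules may depend on $K$ and $R$. They approximate $F$ and do not depend on $\lambda$.

### 3.2 Gradient and curvature preservation

The outcomes enter the bounds through
$$
\Lambda=1+\log_2\frac{N}{\max\{m,\ \min_i n_i\}}.
$$
This quantity is bounded if either the failures or the smallest risk set make up a fixed fraction of the cohort.

**Theorem 3.1.** *In each of the three classes there is a rule such that, for every data set and every $K\ge1$,*
$$
\Big(\mathbb E\sup_{\beta\in\mathcal B}\varepsilon(\beta)^2\Big)^{1/2}\le C_R\Big(\frac\Lambda K\Big)^{\alpha}.
$$
*Here $C_R=e^{O(R)}$ does not depend on $N$ or $d$. The expectation is needed only for the randomized rule.*

The randomized rule is simple. Order the groups by increasing risk set. Let $p_k$ be the fraction of failures in group $k$, and $\bar r_k$ the average indicator vector of its risk sets. Draw two independent failures from group $k$, with risk-set indicators $r$ and $r'$. In the next group, make the replacement
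$$
\log Z_{\bar r_{k+1}}\ \longrightarrow\ \tfrac12\log Z_{\bar r_{k+1}+g}+\tfrac12\log Z_{\bar r_{k+1}-g},
\qquad
g=\sqrt{\frac{p_k}{2p_{k+1}}}\,(r-r').
\tag{2}
$$
The groups are chosen so that each has Jensen gap $O(K^{-3})$. The split cancels the leading term of that gap in expectation, and the $K$ independent residuals add up to $O(K^{-5/2})$. The adapted rule instead accumulates the gaps as quadratic forms and cancels their large eigendirections.

At a fixed coefficient vector, the factor $C_R$ can be replaced by the local risk-weight ratio of Iashchinskaia and Gladin. Put $S_n(\beta)=\sum_{j\le n}e^{\beta^\top x_j}$ and consider the condition
$$
\frac{S_n(\beta)-S_{n'}(\beta)}{n-n'}\le L\,\frac{S_n(\beta)}n
\quad\text{for all risk-set sizes } n'<n\le2n'.
\tag{3}
$$
It holds on $\mathcal B$ when $L$ is their constant $L_{1/2}$.

**Proposition 3.2.** *For each $L\ge1$ there is a randomized blind rule such that, at every $\beta$ satisfying (3),*
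$$
\big(\mathbb E\,\varepsilon(\beta)^2\big)^{1/2}\le C_0(L\Lambda/K)^{5/2},
$$
*where $C_0$ is absolute. If $\lambda>0$ and (3) holds at $\beta^\star$, then $(\mathbb E\|\widetilde\beta-\beta^\star\|^2)^{1/2}\le C_0\lambda^{-1}(L\Lambda/K)^{5/2}$.*

### 3.3 Optimality of the three exponents

**Theorem 3.3.** *There is an absolute $c>0$ such that, for all $K\ge1$ and $N\ge8(K+1)$, some outcomes with distinct failure times and $\Lambda\le2$ have the following properties.*

*(a) For every deterministic blind rule, there are covariates in $\mathbb R^2$ and $\lambda\in[1/3,2]$ for which both $\varepsilon_1(\beta^\star)$ and $\|\widetilde\beta-\beta^\star\|$ are at least $cK^{-2}$.*

*(b) For every randomized blind rule, there are covariates in $\mathbb R^2$ and $\lambda\in[1/3,2]$ for which, with probability at least $c$, both quantities are at least $cK^{-5/2}$.*

*(c) There are covariates in $\mathbb R^{4(K+1)}$ for which every $K$-compression has $\sup_{\mathcal B}\varepsilon_1\ge cK^{-3}$.*

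The gradient lower bounds use only that $\widetilde F$ is a differentiable function of $K$ linear forms in the risk weights $e^{\beta^\top x_j}$. Signed weights or another outer function therefore cannot improve the exponents.

The next result shows that the faster rates cannot come from a better partition.

**Proposition 3.4.** *For the same outcomes, there is a binary scalar covariate for which every grouping into at most $K$ parts has $\sup_{\mathcal B}\varepsilon_1\ge cK^{-2}$. The parts need not be consecutive and may depend on the covariate.*

## 4 Computational and statistical consequences

### 4.1 End-to-end computational rate

Every compression has the form required by the projected softplus SGD of Iashchinskaia and Gladin (2026, Section 3). Once $\bar x_{\mathcal E}$ is known, that method samples one subject per iteration and stores one shift per normalizer.

**Corollary 4.1.** *Fix $R$, $\lambda>0$ and a bound on $\Lambda$. Use a rule from Theorem 3.1 with $K=\lceil(T/\log T)^{1/(2\alpha+1)}\rceil$. After $T$ softplus iterations on $\widetilde{\mathcal L}$,*
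$$
\mathbb E\|\beta_{T+1}-\beta^\star\|^2=O\big((\log T/T)^{2\alpha/(2\alpha+1)}\big).
$$

Each normalizer of the randomized rule is described by $O(1)$ numbers and can be sampled in constant expected time (Appendix B). Thus the exponent improves from $4/5$ to $5/6$ at the same order of cost per iteration.

### 4.2 First-order statistical efficiency

We now let the data and $K=K_N$ vary with $N$, keeping $R$ fixed.

**Theorem 4.2.** *(a) Suppose that $\sqrt N(\beta^\star-\beta_0)$ converges in distribution and $\Lambda=O_p(1)$. Suppose also that, with probability tending to one, $\nabla^2\mathcal L\succeq\nu I$ on a fixed ball around $\beta_0$, for a fixed $\nu>0$. If $K_N/N^{1/(2\alpha)}\to\infty$, then the corresponding rule of Theorem 3.1 satisfies*
$$
\sqrt N\,\|\widetilde\beta-\beta^\star\|\xrightarrow{p}0.
\tag{4}
$$
*In particular, the two estimators have the same limiting distribution.*

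*(b) Consider all sequences of data sets with $\Lambda\le2$ and $\lambda\in[1/3,2]$. Some deterministic blind rule achieves (4) along every such sequence if and only if $K_N/N^{1/4}\to\infty$. Some randomized blind rule does so if and only if $K_N/N^{1/5}\to\infty$.*

## 5 Limitations and conclusion

Grouping is rate-optimal among deterministic rules that see only the outcomes. Randomization gains exactly half an order in $K$, and access to the covariates gains exactly one order.

These are worst-case statements, and samples from one fixed smooth Cox model may need fewer normalizers. The $K^{-3}$ lower bound uses dimension proportional to $K$ and is not claimed in fixed dimension. We do not claim optimal dependence on $R$ or $\Lambda$.

The adapted rule reads all covariates and uses a kernel Gram matrix, a cost that Corollary 4.1 does not count. That corollary improves the guarantee of the softplus method and is not an optimality claim over all stochastic algorithms. We have not tuned constants or run experiments.

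## References

- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU*.
- Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
- Blanchet, J., Goldfarb, D., Iyengar, G., Li, F. and Zhou, C. (2017). Unbiased simulation for optimizing stochastic function compositions. Preprint.
- Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B*.
- Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data. *Ann. Math.*
- Friedman, M. (1982). Piecewise exponential models for survival data with covariates. *Ann. Statist.*
- Ghashami, M., Phillips, J. M. and Li, F. (2014). Continuous matrix approximation on distributed data. arXiv:1404.7571.
- Gladin, E., Kroshnin, A., Zhu, J.-J. and Dvurechensky, P. (2025). Improved stochastic optimization of LogSumExp. Preprint.
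- Goldstein, L. and Langholz, B. (1992). Asymptotic theory for nested case-control sampling in the Cox regression model. *Ann. Statist.*
- Iashchinskaia, E. and Gladin, E. (2026). Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120.
- Kacewicz, B. (2017). Asymptotically tight worst case complexity bounds for initial-value problems with nonadaptive information. arXiv:1709.09951.
- Liberty, E. (2013). Simple and deterministic matrix sketching. *KDD*. arXiv:1206.0594.
- Pinkus, A. (1985). *$n$-Widths in Approximation Theory*. Springer.
- Zhang, H., Zuo, L., Wang, H. and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. *J. Comput. Graph. Statist.* arXiv:2210.04581.

## A Compression of a monotone path

This section proves the three upper bounds in an abstract setting, which covers risk sets of comparable size. Throughout, $C$ and the constants in $O(\cdot)$ are at most $e^{O(R)}$.

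A *path* is a coordinatewise nondecreasing step function $u\mapsto r_u\in[0,\infty)^N$ on $[0,1)$ such that $\|r_0\|_1=1$ and $r_u=r_0$ on the support of $r_0$. A *clock* for the path is a nondecreasing function $\tau$ with
$$
\sup\tau-\inf\tau\le1,\qquad \|r_u-r_v\|_1\le|\tau(u)-\tau(v)|.
$$
In this appendix, $F=\int_0^1\log Z_{r_u}\,du$.

### A.1 A balanced partition

Fix $h$ such that $1/h$ is a positive integer. The intervals of level $l\ge0$ are the half-open intervals of the uniform grid on $[0,1)$ with mesh $h2^{-l}$. Let $\omega(J)$ be the oscillation of $\tau$ on $J\cap[0,1)$. Let $3I$ be the half-open interval concentric with $I$ and three times as long.

Call a level-$l$ interval $I$ *good* if
$$
\omega(3I)\le h2^{l/4}.
$$
Children of good intervals are good, and so are all intervals of sufficiently high level. The maximal good intervals therefore form a finite partition $I_1,\ldots,I_M$, listed from left to right. We call them *cells*, and put
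$$
p_k=|I_k|,\qquad\omega_k=\omega(I_k),\qquad\bar r_k=\frac1{p_k}\int_{I_k}r_u\,du.
$$

**Lemma A.1.** *We have $M\le20/h$, $\ p_k\omega_k^2\le h^3$, $\ \sum_k\omega_k\le1$, and $p_k\le2p_{k+1}$.*

*Proof.* At each level, the intervals $3I$ form three families of disjoint intervals. Monotonicity of $\tau$ gives $\sum_I\omega(3I)\le3$, so at most $3h^{-1}2^{-l/4}$ intervals of level $l$ are bad. The cells arise by bisecting all bad intervals. Since $\sum_l2^{-l/4}<6.3$, we get $M\le(1+18.9)/h$.

A cell of level $l$ has $p_k\omega_k^2\le h^32^{-l/2}$. Disjointness of the cells gives $\sum_k\omega_k\le1$.

Finally, suppose $p_{k+1}\le p_k/4$. The parent $J$ of $I_{k+1}$ is then adjacent to $I_k$ and at most half as long, so $3J\subset3I_k$. This makes $J$ good, contradicting the maximality of $I_{k+1}$. ∎

### A.2 The effect of splitting

We first represent $Z_g$ as an inner product. Let
$$
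\Omega=\{\beta\in\mathbb C^d:\|\operatorname{Re}\beta\|\le R+1,\ \|\operatorname{Im}\beta\|\le1\},\qquad R'=R+2.
$$
The feature map $\phi(x)=(x^{\otimes s}/\sqrt{s!})_{s\ge0}$ satisfies $\|\phi(x)\|^2=e^{\|x\|^2}$ and $\langle\phi(x),\phi(x')\rangle=e^{x^\top x'}$. For complex vectors, the norm is Hermitian and the pairing is bilinear. For $g\in\mathbb R^N$ and $\beta\in\Omega$, define
$$
\hat g=e^{-R'/2}\sum_jg_j\phi(\sqrt{R'}\,x_j),\qquad\psi(\beta)=e^{R'/2}\phi(\beta/\sqrt{R'}).
$$
Then
$$
Z_g(\beta)=\langle\hat g,\psi(\beta)\rangle,\qquad\|\hat g\|\le\|g\|_1,\qquad\|\psi(\beta)\|\le e^{R'}.
\tag{5}
$$
The covariance lost by pooling cell $k$ is the positive operator
$$
\Sigma_k=\int_{I_k}\big(\widehat{r_u-\bar r_k}\big)^{\otimes2}\,du,\qquad \operatorname{tr}\Sigma_k\le p_k\omega_k^2\le h^3.
$$

A *split* for cell $k<M$ is a pair $(q,g)$ such that $q>0$, the vector $g$ vanishes on the support of $r_0$, and $|g|\le\bar r_{k+1}$ coordinatewise. Let $\mathcal S_k$ be a finite family of splits whose masses $q$ sum to at most $p_{k+1}$. Set
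$$
\widetilde F=\sum_{k\le M}p_k\log Z_{\bar r_k}
+\sum_{k<M}\sum_{(q,g)\in\mathcal S_k}\frac q2\Big[\log Z_{\bar r_{k+1}+g}+\log Z_{\bar r_{k+1}-g}-2\log Z_{\bar r_{k+1}}\Big].
\tag{6}
$$
After collecting terms, all weights and coefficients are nonnegative and the coefficients sum to one. Hence (6) is a compression. Define
$$
\widetilde\Sigma_k=\sum_{(q,g)\in\mathcal S_k}q\,\hat g^{\otimes2},\qquad
\Delta=\max_{0\le k<M}\Big\|\sum_{j\le k}(\Sigma_j-\widetilde\Sigma_j)\Big\|_{\rm op},\qquad
\Gamma=\sum_{k<M}\sum_{(q,g)\in\mathcal S_k}q\|\hat g\|^4.
$$

**Lemma A.2.** *The compression (6) satisfies $\sup_{\mathcal B}\varepsilon\le C(h^3+\Delta+\Gamma)$.*

*Proof.* Fix $\beta\in\Omega$. If $w\ge0$ and $\|w\|_1\ge1$, then $\operatorname{Re}Z_w(\beta)\ge e^{-R-1}\cos1$. This applies to every weight vector in $F$ and in (6). On that half-plane the logarithm is holomorphic, and its first four derivatives are bounded by $C$.

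Put $A_k=Z_{\bar r_k}$, $Q_k=\langle\psi,\Sigma_k\psi\rangle$ and $\widetilde Q_k=\langle\psi,\widetilde\Sigma_k\psi\rangle$. On each cell, expand $\log Z_{r_u}$ around $A_k$. The linear term integrates to zero, and the cubic remainders total at most $C\sum_kp_k\omega_k^3\le Ch^3$. Hence
$$
F=\sum_{k\le M}p_k\log A_k-\frac12\sum_{k\le M}\frac{Q_k}{A_k^2}+O(h^3).
$$
In each bracket of (6) the odd terms cancel. By (5),
$$
\widetilde F=\sum_{k\le M}p_k\log A_k-\frac12\sum_{k<M}\frac{\widetilde Q_k}{A_{k+1}^2}+O(\Gamma).
$$

Monotonicity gives $\sum_k\|\bar r_{k+1}-\bar r_k\|_1\le1$. Consequently,
$$
|A_k^{-2}|\le C,\qquad\sum_{k<M}|A_{k+1}^{-2}-A_k^{-2}|\le C.
\tag{7}
$$
Since $|Q_k|\le Ch^3$, we may drop $Q_M$ and replace $A_k^{-2}$ by $A_{k+1}^{-2}$ in the expansion of $F$, at total cost $O(h^3)$. Thus
$$
\widetilde F-F=\frac12\sum_{k<M}\frac{Q_k-\widetilde Q_k}{A_{k+1}^2}+O(h^3+\Gamma).
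$$
The partial sums of $Q_k-\widetilde Q_k$ have modulus at most $C\Delta$. Summation by parts and (7) give $\sup_\Omega|\widetilde F-F|\le C(h^3+\Delta+\Gamma)$.

For $\beta\in\mathcal B$ and a real unit vector $a$, the complex disc $\{\beta+\zeta a:|\zeta|\le1\}$ lies in $\Omega$. Cauchy's estimates on this disc bound the first two directional derivatives of $\widetilde F-F$, which proves the lemma. ∎

With no splits, $\Delta\le Mh^3\le20h^2$. This gives error $O(h^2)$ with at most $20/h$ normalizers.

### A.3 Random splits

**Proposition A.3.** *There is a random compression with at most $40/h$ normalizers, independent of the covariates, for which $\mathbb E\sup_{\mathcal B}\varepsilon^2\le Ch^5$.*

*Proof.* For each $k<M$, draw $U_k,U_k'$ uniformly from $I_k$, all independently. Use the single split
$$
q=p_{k+1},\qquad g=\sqrt{p_k/(2p_{k+1})}\,(r_{U_k}-r_{U_k'}).
$$
The square root is at most one by Lemma A.1, and $|r_{U_k}-r_{U_k'}|\le\bar r_{k+1}$ by monotonicity. The split is therefore admissible. It uses the whole mass $p_{k+1}$, so (6) has at most $2M$ normalizers.

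The difference of two independent copies has twice their covariance, so $\mathbb E\widetilde\Sigma_k=\Sigma_k$. Moreover,
$$
\|\widetilde\Sigma_k\|_{\rm HS}=q\|\hat g\|^2\le p_k\omega_k^2\le h^3,\qquad\|\hat g\|\le\omega_k.
$$
It follows that $\Gamma\le h^3\sum_k\omega_k^2\le h^3$. The partial sums defining $\Delta$ form a martingale in the Hilbert–Schmidt space. Doob's inequality gives
$$
\mathbb E\Delta^2\le4\sum_{k<M}\mathbb E\|\widetilde\Sigma_k-\Sigma_k\|_{\rm HS}^2\le4Mh^6\le80h^5.
$$
Now apply Lemma A.2. ∎

### A.4 Adapted splits

The next lemma analyzes the threshold rule of Ghashami, Phillips and Li (2014). Its coefficient bound will ensure admissibility.

**Lemma A.4.** *Let $v_1,\ldots,v_n$ lie in a real Hilbert space, with $\|v_i\|\le a$ and $0<a\le b$. There are a set $\mathcal T\subset\{1,\ldots,n\}$ and vectors $f_t=\sum_{i\le t}c_{ti}v_i$, $t\in\mathcal T$, such that*
$$
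|c_{ti}|\le a/b,\qquad b^2\le\|f_t\|^2\le2b^2,
$$
*and, for every $t\le n$,*
$$
0\preceq\sum_{i\le t}v_i^{\otimes2}-\sum_{i\in\mathcal T,\ i\le t}f_i^{\otimes2}\preceq b^2I.
\tag{8}
$$
*In particular, $|\mathcal T|\le b^{-2}\sum_i\|v_i\|^2$.*

*Proof.* Let $V_t$ have columns $v_1,\ldots,v_t$. We maintain an orthogonal projection $P$ on $\mathbb R^t$ such that $B=V_tP$ has three properties:

1. Every column of $B$ has norm at most $a$.
2. $BB^*$ equals the difference in (8).
3. $\|B\|_{\rm op}\le b$.

When $v_t$ arrives, replace $P$ by $P\oplus1$. This appends $v_t$ to $B$ and adds $v_t^{\otimes2}$ to $BB^*$. By interlacing, at most one singular value now exceeds $b$. If none does, proceed to the next vector.

Otherwise, call that singular value $\sigma$, so that $b^2<\sigma^2\le b^2+a^2$. Let $c$ be its unit right singular vector. Put $t$ in $\mathcal T$ and set $f_t=Bc$, which has norm $\sigma$.

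Since $c=B^*f_t/\sigma^2$ lies in the range of $P$, we have $f_t=V_tc$. Property 1 gives
$$
|c_i|=|\langle Be_i,f_t\rangle|/\sigma^2\le a/\sigma\le a/b.
$$
Now replace $P$ by $P-cc^\top$. This changes $B$ to
$$
B-f_tc^\top=(I-\sigma^{-2}f_t^{\otimes2})B.
$$
The left factor is an orthogonal projection, so no column grows. The update subtracts $f_t^{\otimes2}$ from $BB^*$, removing its only eigenvalue above $b^2$. All three properties are restored. Taking traces in (8) bounds $|\mathcal T|$. ∎

**Proposition A.5.** *There is a compression with at most $21/h$ normalizers for which $\sup_{\mathcal B}\varepsilon\le Ch^3$.*

*Proof.* For a grid interval $I$, let $\delta_I$ be half the difference between the means of $r_u$ on the right and left halves of $I$. Then $\delta_I\ge0$, $\|\delta_I\|_1\le\omega(I)$, and $\delta_I$ vanishes on the support of $r_0$. Parseval's identity for the Haar basis gives
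$$
\Sigma_k=\sum_{I\subset I_k}|I|\,\hat\delta_I^{\otimes2},
\tag{9}
$$
where the sum runs over grid intervals of all levels and converges in trace norm.

We treat each level $l$ separately. Put
$$
s_l=h2^{-l},\qquad a_l=h2^{l/4},\qquad b_l=4h2^{3l/8}.
$$
Let $J_1,J_2,\ldots$ be the level-$l$ intervals that lie in one of the cells $I_1,\ldots,I_{M-1}$, from left to right. They are good, so $\omega(J_i)\le a_l$. Apply Lemma A.4 to $v_i=\hat\delta_{J_i}$ with $a=a_l$ and $b=b_l$, and call the resulting set $\mathcal T_l$.

For each $t\in\mathcal T_l$, assign to the cell $I_k$ containing $J_t$ the split
$$
q=s_l\frac{a_l^2}{b_l^2}=\frac{s_l2^{-l/4}}{16},\qquad g=\frac{b_l}{a_l}\sum_{i\le t}c_{ti}\delta_{J_i}.
$$
By construction, $q\hat g^{\otimes2}=s_lf_t^{\otimes2}$.

*Admissibility.* The coefficient bound gives $|g|\le\sum_{i\le t}\delta_{J_i}$. These intervals are disjoint and lie to the left of $I_{k+1}$. Coordinatewise monotonicity therefore bounds the sum by $\bar r_{k+1}$.

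Cell $k$ receives at most $p_k/s_l$ splits from level $l$. Their total mass over all levels is at most
$$
\frac{p_k}{16}\sum_l2^{-l/4}\le\frac{p_k}2\le p_{k+1}.
$$

*Number of normalizers.* Since $\sum_i\|v_i\|^2\le a_l\sum_i\omega(J_i)\le a_l$,
$$
|\mathcal T_l|\le\frac{a_l}{b_l^2}=\frac{2^{-l/2}}{16h}.
\tag{10}
$$
There are thus at most $1/(4h)$ splits in total, and at most $M+1/(2h)\le21/h$ normalizers.

*Error.* At every level, the intervals in the first $k$ cells form an initial segment of the list. By (8) and (9),
$$
\Delta\le\sum_ls_lb_l^2=16h^3\sum_l2^{-l/4}\le101h^3.
$$
A level-$l$ split has $q\|\hat g\|^4\le4s_lb_l^6/a_l^2$. By (10), level $l$ contributes at most
$$
4s_lb_l^4/a_l=1024\,h^42^{l/4}
$$
to $\Gamma$, and it contributes nothing unless $2^{l/2}\le1/(16h)$. Hence $\Gamma=O(h^{7/2})$, and Lemma A.2 completes the proof. ∎

For a budget $K\ge40$, take $1/h=\lfloor K/40\rfloor$. For $K<40$, use any single normalizer and the bound $\varepsilon\le3$. In all three classes, a path therefore admits a $K$-compression with uniform root-mean-square error at most $CK^{-\alpha}$.

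## B Upper bounds for Cox regression

This section divides the failures into shells and applies Appendix A to each.

*Proof of Theorem 3.1.* For $s\ge0$, let shell $s$ contain the failures with $2^{-s-1}N<n_i\le2^{-s}N$, and let $\pi_s$ be their fraction. Then $F=\sum_s\pi_sF_s$, where $F_s$ averages the normalizers in shell $s$.

In a nonempty shell, let $n(u)$ be the right-continuous quantile function of the risk-set sizes, and put $n_*=n(0)$. Then
$$
r_u=n_*^{-1}\mathbf 1_{\{1,\ldots,n(u)\}}
$$
is a path with clock $\tau(u)=n(u)/n_*$. Both depend only on the outcomes. Moreover, $F_s$ equals $\int\log Z_{r_u}\,du$ up to a constant, so Appendix A applies to it.

The case $K=1$ is trivial. For $K\ge2$, put
$$
\gamma=\frac1{1+\alpha},\qquad H=\sum_s\pi_s^\gamma,\qquad t_s=\frac{(K-1)\pi_s^\gamma}H.
$$
Give $\lfloor t_s\rfloor\ge t_s/2$ normalizers to each shell with $t_s\ge1$. Let all remaining shells share the uniform distribution on the cohort, so that each has error at most $3\le3t_s^{-\alpha}$. This uses at most $K$ normalizers. By Minkowski's inequality, the total error is at most
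$$
C\sum_{s:\pi_s>0}\pi_st_s^{-\alpha}=CH^{1+\alpha}(K-1)^{-\alpha}.
\tag{11}
$$

It remains to bound $H$. Since $i\le n_i$, we have $\pi_s\le2^{-s}N/m$. Also, $\pi_s=0$ when $2^{-s}N<\min_in_i$. Together these give $\pi_s\le2^{\Lambda-1-s}$ for $s>\Lambda-1$. As $\gamma\ge1/4$, these shells contribute less than $7$ to $H$.

There are at most $\Lambda$ other shells, and Hölder's inequality bounds their contribution by $\Lambda^{1-\gamma}$. Thus $H\le8\Lambda^{1-\gamma}$ and $H^{1+\alpha}\le8^4\Lambda^\alpha$. Substitute this in (11). ∎

*Proof of Proposition 3.2.* Divide the size range of each shell into $\lceil2L\rceil\le3L$ equal pieces. In each nonempty piece, define $r_u$ as above, but run the random construction with the clock $\tau(u)=2Ln(u)/n_*$. Its oscillation is at most one.

Fix $\beta$ satisfying (3). For sizes $n$ in the piece, (3) gives $S_n-S_{n_*}\le S_n/2$, so $S_n\le2S_{n_*}$. A second use of (3) gives, for $n'<n$ in the piece,
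$$
\frac{S_n-S_{n'}}{S_{n_*}}\le\frac{2L(n-n')}{n_*}.
$$
Hence $\tau$ is also a clock for the tilted path $r'_{u,j}=r_{u,j}e^{\beta^\top x_j}/Z_{r_0}(\beta)$.

The cells and random draws depend only on $\tau$, and the constructed weights are linear in the path. The error for $r$ at $\beta$ therefore equals the error for $r'$ at zero. Proposition A.3 with $R=1$ bounds the latter with an absolute constant.

By Hölder's inequality, the subdivision multiplies $H$ by at most $(3L)^{1-\gamma}$. The first claim now follows from (11).

For the second claim, put $v=\widetilde\beta-\beta^\star$. Strong convexity and the two first-order optimality conditions give
$$
\lambda\|v\|^2\le\langle\nabla\widetilde{\mathcal L}(\widetilde\beta)-\nabla\widetilde{\mathcal L}(\beta^\star),v\rangle
\le\langle\nabla\mathcal L(\beta^\star)-\nabla\widetilde{\mathcal L}(\beta^\star),v\rangle
\le\varepsilon_1(\beta^\star)\|v\|.
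\tag{12}
$$
∎

**Sampling a split normalizer.** To sample proportionally to $\bar r_{k+1}\pm g$ in the randomized rule, draw $u$ uniformly from $I_{k+1}$ and $j$ uniformly from $\{1,\ldots,2n_*\}$. Reject if $j>n(u)$, and otherwise accept with probability $(1\pm n_*g_j)/2$. The resulting law is correct because $\bar r_{k+1}=1/n_*$ on the support of $g$. Each trial succeeds with probability at least $1/4$. The vector $g$ is a multiple of the indicator of an index interval, so it takes $O(1)$ numbers to store.

## C Lower bounds

All three lower bounds come from one family of perturbations of the risk weights. We analyze this family first and then realize it with covariates.

### C.1 Perturbations of the risk weights

Put
$$
D=2(K+1),\qquad\ell=\lfloor N/(4D)\rfloor,\qquad m=2\ell D.
$$
Then $N/(8D)\le\ell\le N/(4D)$ and $m\le N/2$. Let the last $m$ subjects fail at distinct times, and let the others be censored afterwards. Thus $n_i=i$ for every failure, and $\Lambda\le2$.

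Divide the failures into $D$ consecutive blocks of length $2\ell$. Fix $\eta=10^{-11}$. For $z\in\mathbb R^D$, let $v(z)\in\mathbb R^N$ equal $\eta z_b$ on the first half of block $b$, $-\eta z_b$ on its second half, and zero on the censored subjects. Let $y\in\mathbb R^N$ equal one on the failures and a constant in $[3/4,1]$ on the censored subjects.

For a failure $n$, set
$$
t_n(z)=\frac{\sum_{j\le n}v_j(z)}{\sum_{j\le n}y_j}.
$$
For $z\in[-1,1]^D$ and a fixed compression, define
$$
\Psi(z)=\frac1m\sum_{n\in\mathcal E}\frac{t_n}{1+t_n},\qquad
G(z)=\sum_kp_k\frac{\langle w_k,v(z)\rangle}{\langle w_k,y+v(z)\rangle}.
$$
These are the derivatives of $F$ and $\widetilde F$ at $\beta$ in a direction $\zeta$ whenever
$$
e^{\beta^\top x_j}=y_j+v_j(z),\qquad(\zeta^\top x_j)\,e^{\beta^\top x_j}=v_j(z)\qquad\text{for all }j.
\tag{13}
$$

Let $\Psi_1(z)=m^{-1}\sum_nt_n$ and $Q(z)=m^{-1}\sum_nt_n^2$. The denominator of $t_n$ lies in $[N/4,N]$. At position $i$ of block $b$, the numerator is $\eta z_b\min\{i,2\ell-i\}$. Since $\sum_{i\le2\ell}\min\{i,2\ell-i\}^2=(2\ell^3+\ell)/3$,
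$$
\frac{\eta^2\|z\|^2}{192D^3}\le Q(z)\le\frac{\eta^2\|z\|^2}{2D^3}.
\tag{14}
$$
On the cube, $|t_n|\le\eta/D$. The identity $t/(1+t)=t-t^2/(1+t)$ then gives
$$
\Psi_1-\Psi\ge Q/2,\qquad|\Psi-\Psi_1+Q|\le2\eta^3D^{-3}.
\tag{15}
$$
Finally, define the subspace
$$
\mathcal N=\{z:\Psi_1(z)=0,\ \langle w_k,v(z)\rangle=0\text{ for all }k\}.
$$
Its dimension is at least $D-K-1=D/2$.

**Lemma C.1.** *For every compression, some $z\in[-1,1]^D$ has $|\Psi(z)-G(z)|\ge\eta^2/(768D^2)$. Some Euclidean unit vector $z$ has $|\Psi(z)-G(z)|\ge\eta^2/(384D^3)$.*

*Proof.* On $\mathcal N\cap[-1,1]^D$ we have $G=0$, and $|\Psi|\ge Q/2$ by (15). A vertex of this polytope has at least $\dim\mathcal N\ge D/2$ coordinates equal to $\pm1$. Apply (14) to such a vertex, and then to any unit vector in $\mathcal N$. ∎

For randomized rules we need a single distribution of $z$ that is hard for every compression. The idea is that a slight contraction along $\mathcal N$ preserves $G$, nearly preserves the distribution, and changes $Q$.

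**Lemma C.2.** *Let $z$ have independent coordinates with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. There is an absolute $c>0$ such that every compression satisfies*
$$
\Pr\{|\Psi(z)-G(z)|\ge cD^{-5/2}\}\ge c.
$$

*Proof.* Let $P$ be the projection onto $\mathcal N$ that is orthogonal for the quadratic form $Q$. By (14), $\|P\|_{\rm op}^2\le96$. Since $P$ is the identity on $\mathcal N$,
$$
D/2\le\|P\|_{\rm HS}^2\le96D.
$$
The coordinates of $z$ are centered with variance $1/7$. By (14), the variable $Y=D^2Q(Pz)/\eta^2$ lies in $[0,1/2]$ and has mean at least $1/2688$. With $c_1=10^{-4}$, it follows that $\Pr\{Y\ge c_1\}\ge c_1$.

Put $s=10^{-6}D^{-1/2}$ and $z'=e^{-sP}z=z-(1-e^{-s})Pz$. We first compare the laws of $z$ and $z'$. The density $f$ of $z$ is continuously differentiable on $\mathbb R^D$, and $e^{-uP}z$ has density
$$
f_u(x)=e^{u\operatorname{tr}P}f(e^{uP}x).
$$
Let $\xi_a=\partial_a\log f(z)=-4z_a/(1-z_a^2)$. Differentiating in $u$ and changing variables gives
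$$
\|\partial_uf_u\|_{L^1}=\mathbb E\Big|\sum_{a,b}P_{ab}W_{ab}\Big|,\qquad W_{ab}=\xi_az_b+\mathbf 1_{\{a=b\}}.
$$
Direct integration yields $\mathbb E\xi_a=0$, $\mathbb E\xi_az_a=-1$ and $\mathbb E\xi_a^2=10$. So each $W_{ab}$ is centered with variance at most $10$. By independence, $W_{ab}$ and $W_{a'b'}$ are uncorrelated unless $\{a,b\}=\{a',b'\}$. Hence
$$
\|\partial_uf_u\|_{L^1}^2\le20\|P\|_{\rm HS}^2\le1920D.
$$
Integrating over $0\le u\le s$, the total variation distance between the two laws is at most $22s\sqrt D<c_1/4$.

Next, suppose that $z$ and $z'$ both lie in the cube and that $Y\ge c_1$. Since $z-z'\in\mathcal N$, the two points have the same values of $G$ and of $\Psi_1$. On the other hand,
$$
Q(z)-Q(z')=(1-e^{-2s})Q(Pz)\ge10^{-10}\eta^2D^{-5/2}=:4\epsilon.
$$
The two remainders in (15) total at most $4\eta^3D^{-3}\le2\epsilon$. Therefore $|\Psi(z)-\Psi(z')|\ge2\epsilon$.

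Let $\mathcal A$ be the set of points in the cube where $|\Psi-G|<\epsilon$. We have shown that, when $Y\ge c_1$, the points $z$ and $z'$ cannot both lie in $\mathcal A$. Thus
$$
c_1\le\Pr\{z\notin\mathcal A\}+\Pr\{z'\notin\mathcal A\}\le2\Pr\{z\notin\mathcal A\}+c_1/4,
$$
and $\Pr\{z\notin\mathcal A\}\ge3c_1/8$. ∎

### C.2 Realization by covariates

*Proof of Theorem 3.3(a) and (b).* Given $z\in[-1,1]^D$, assign
$$
x_j=(-\tfrac12,0)\ \text{ to censored subjects},\qquad
x_j=\Big(2\log(1+v_j),\ \frac{v_j}{1+v_j}\Big)\ \text{ to failures}.
$$
Then (13) holds at $\beta^\circ=(1/2,0)$ with $\zeta=(0,1)$ and censored weight $e^{-1/4}$. Hence $\varepsilon_1(\beta^\circ)\ge|\Psi(z)-G(z)|$.

A blind rule does not depend on $z$. If it is deterministic, Lemma C.1 supplies $z$ with $\varepsilon_1(\beta^\circ)\ge cK^{-2}$. If it is randomized, Lemma C.2 and Fubini's theorem supply a fixed $z$ for which $\varepsilon_1(\beta^\circ)\ge cK^{-5/2}$ with probability at least $c$.

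We now modify the instance so that $\beta^\circ$ is the exact minimizer. Let $U=\bar x_{\mathcal E}-\nabla F(\beta^\circ)$. Each failure has $\|x_j\|\le0.01$, and at $\beta^\circ$ the censored subjects carry at least $0.4$ of the weight of every risk set. Therefore
$$
0.18\le U_1\le0.52,\qquad|U_2|\le0.02.
$$
Apply to every covariate the shear $(x^{(1)},x^{(2)})\mapsto(x^{(1)},x^{(2)}-\theta x^{(1)})$, with $\theta=U_2/U_1$. As $|\theta|\le1/9$, the covariates stay in the unit ball.

The risk weights at $\beta^\circ$ are unchanged. Hence $U$ and the gradient error are transformed by the same shear. The error retains at least $8/9$ of its norm, and $U$ becomes $(U_1,0)$. With $\lambda=2U_1\in[1/3,2]$ we get $\nabla\mathcal L(\beta^\circ)=0$, so $\beta^\star=\beta^\circ$.

Finally, $\widetilde{\mathcal L}$ is $3$-smooth and $\|\nabla\widetilde{\mathcal L}(\beta^\star)\|=\varepsilon_1(\beta^\star)$. Its minimizer is either stationary or on the boundary of $\mathcal B$. Consequently,
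$$
\|\widetilde\beta-\beta^\star\|\ge\min\{\varepsilon_1(\beta^\star)/3,\ 1/2\}.
$$
∎

*Proof of Theorem 3.3(c).* Give the censored subjects covariate zero. Give the two halves of block $b$ the orthonormal covariates $e_{b,+}$ and $e_{b,-}$ in $\mathbb R^{2D}$. These data are fixed.

For any compression, take the unit vector $z$ from Lemma C.1 with $y\equiv1$, and set
$$
\beta_{b,\pm}=\log(1\pm\eta z_b),\qquad\zeta_{b,\pm}=\frac{\pm\eta z_b}{1\pm\eta z_b}.
$$
Both vectors have norm at most one, and (13) holds. Hence $\varepsilon_1(\beta)\ge\eta^2/(384D^3)$. ∎

*Proof of Proposition 3.4.* Let $x_j=1$ for censored subjects and $x_j=0$ for failures. At $\beta=1$, the mean weight in the risk set of failure $n$ is
$$
A_n=1+(e-1)(N-m)/n\in[1,e].
$$
These $m$ numbers are separated by at least $1/(2N)$. Any $m_k$ of them therefore have centered sum of squares at least $m_k(m_k^2-1)/(48N^2)$.

Let $m_k$ be the sizes of the parts. Since $(\log)''\le-e^{-2}$ on $[1,e]$,
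$$
\widetilde F(1)-F(1)\ge\frac{\sum_km_k(m_k^2-1)}{96e^2mN^2}\ge\frac{m^2/K^2-1}{96e^2N^2}\ge cK^{-2}.
$$
The last step uses $m\ge2K$ and $m\ge N/4$. As $\widetilde F(0)=F(0)$, the mean value theorem gives the claim. ∎

## D Computational and statistical transfer

*Proof of Corollary 4.1.* We use Theorem 3.2 and Proposition A.1 of Iashchinskaia and Gladin (2026). In their notation, $\widetilde{\mathcal L}$ has $B=R$, $G=1$, $H=0$, $\gamma=\lambda$ and $\bar\kappa\le e^{2R}$.

Their results then state the following, with constants depending only on $R$ and $\lambda$. If $K\log T/T$ is sufficiently small, the prescribed schedule has softplus parameter $\rho=O(K\log T/T)$, and
$$
\mathbb E\|\beta_{T+1}-\beta_\rho\|^2=O(K\log T/T).
$$
Here $\beta_\rho$ minimizes on $\mathcal B$ a function $J_\rho$ with $\widetilde{\mathcal L}-O(\rho)\le J_\rho\le\widetilde{\mathcal L}$.

Apply this conditionally on the compression. Strong convexity gives
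$$
\frac\lambda2\|\beta_\rho-\widetilde\beta\|^2\le\widetilde{\mathcal L}(\beta_\rho)-\widetilde{\mathcal L}(\widetilde\beta)=O(\rho).
$$
By (12) and Theorem 3.1, $\mathbb E\|\widetilde\beta-\beta^\star\|^2=O(K^{-2\alpha})$. The total mean squared error is thus $O(K\log T/T+K^{-2\alpha})$, and the stated $K$ balances the two terms. ∎

*Proof of Theorem 4.2.* For (a), $\beta^\star\to\beta_0$ in probability. So, with probability tending to one, the curvature bound holds on a ball of some fixed radius $\epsilon$ around $\beta^\star$. Put $v=\widetilde\beta-\beta^\star$. Convexity of $\mathcal L$ and the two optimality conditions give
$$
\nu\|v\|\min\{\|v\|,\epsilon\}\le\langle\nabla\mathcal L(\widetilde\beta)-\nabla\mathcal L(\beta^\star),v\rangle\le\varepsilon_1(\widetilde\beta)\|v\|.
$$
Theorem 3.1, applied conditionally on the data, gives $\sup_{\mathcal B}\varepsilon_1=O_p(K_N^{-\alpha})=o_p(N^{-1/2})$. This proves (4), and Slutsky's theorem transfers the limiting distribution.

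For (b), sufficiency follows from (12) and Theorem 3.1. If the growth condition fails, then $K_N=O(N^{1/(2\alpha)})$ along a subsequence, on which eventually $N\ge8(K_N+1)$. Theorem 3.3 then supplies data for which $\sqrt N\|\widetilde\beta-\beta^\star\|$ is bounded away from zero with probability at least $c$. Hence (4) fails. ∎
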